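# 0/1–Integer Programming: Exact Maximum Mean Augmentation Needs Many Rounds of Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F\subseteq\{0,1\}^n$ be given by an oracle for linear optimization, together with a feasible point and an objective function $c\in\mathbb Z^n$. Schulz, Weismantel, and Ziegler find an irreducible augmentation vector by first computing one of maximum mean. We show that these two tasks have very different parallel complexity:

- an irreducible augmentation vector can be found in one round of polynomially many oracle calls, or with $O(\log n)$ calls in total;
- finding an exact maximum mean augmentation vector takes $\Theta(1+\min\{n,\log C\}/\log p)$ rounds in the worst case, if $|c_j|\le C$, each round has $p\ge n$ calls, and computation between rounds is free;
- there is an explicit family of sets for which linear optimization is in NC, while exact maximum mean augmentation, with $c$ encoded in binary, is P–complete.

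## 1 Introduction

For a set $\mathcal F\subseteq\{0,1\}^n$ of feasible points, we determine how many rounds of parallel optimization are needed to find the two special kinds of augmentation vector studied by Schulz, Weismantel, and Ziegler [SWZ95]. We are given a point $x^{\rm old}\in\mathcal F$ and a vector $c\in\mathbb Z^n$ with $|c_j|\le C$, where $n,C\ge2$. After complementing coordinates we may assume that $x^{\rm old}=0$, and we do so throughout. We identify 0/1–vectors with their supports and write $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

> **The Optimization Problem (OPT)**
> Find $y\in\mathcal F$ for which $cy$ is largest.

> **The Augmentation Problem (AUG)**
> Find $y\in\mathcal F$ with $cy>0$, or report that $0$ is optimal.

A nonzero $y\in\mathcal F$ is *irreducible* if it is not the disjoint union of two nonzero members of $\mathcal F$. Its *mean* is $cy/|y|$, and $\mu^*$ denotes the largest mean. For unit capacity circulations these notions lead to simple cycles and to cycles of optimal mean cost.

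> **The Irreducible Augmentation Problem (IRR–AUG)**
> Find an irreducible $y\in\mathcal F$ with $cy>0$, or report that $0$ is optimal.

> **The Maximum Mean Augmentation Problem (MMA)**
> Find $y\in\mathcal F$ of mean $\mu^*>0$, or report that $0$ is optimal.

These four problems are strongly polynomial time equivalent [SWZ95]; see Schulz [Sch09] for a longer list of equivalent problems. In [SWZ95], (MMA) is solved by $O(n+\log(nC))$ calls of (OPT), and its solution is then refined to a solution of (IRR–AUG). Newton's method solves (MMA) by $O(\min\{n,\log(nC)\})$ calls, see Radzik [Rad98]. Recent work of Deza and Pokutta [DP26] bounds the number of maximum mean steps on the way to an optimum. Our concern is the cost of a single step.

In the methods just mentioned, the search for $\mu^*$ is a long chain of calls, each waiting for the previous answer. Is this necessary? In particular, if one can optimize over $\mathcal F$ quickly in parallel, can one also find maximum mean and irreducible augmentation vectors quickly in parallel?

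There is a reason to expect so. Suppose that (OPT) has an NC algorithm that handles the objective coefficients only by additions and comparisons. Then Megiddo's parametric search [Meg83], with all critical values of a step tested at once, gives an NC algorithm for (MMA). We show that this conclusion fails for arbitrary NC algorithms unless P = NC, and that it fails unconditionally for oracles. Irreducible augmentation, however, can avoid (MMA) altogether.

A *round* is a batch of oracle calls whose inputs depend only on answers from earlier rounds. Let $R(n,C,p)$ be the least number of rounds in which a randomized algorithm, making at most $p$ calls of (OPT) per round, solves (MMA) with probability at least $2/3$. The algorithm has to work for every $\mathcal F$, every $c$ with $|c_j|\le C$, and every correct oracle. Its computation between rounds is unrestricted, and so are the objective functions that it submits.

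**Theorem 1.1**

(a) *The problem* (IRR–AUG) *can be solved in deterministic oracle–polynomial time by one round of $O(n^3\log(nC))$ calls of* (AUG). *It can also be solved by $O(\log n)$ successive calls.*

(b) *For all $p\ge n$,*
$$R(n,C,p)=\Theta\Big(1+\frac{\min\{n,\log C\}}{\log p}\Big).$$

(c) *There are sets $\mathcal F_\Gamma$, indexed by Boolean circuits $\Gamma$ and of dimension polynomial in the size of $\Gamma$, with the following properties. Given $\Gamma$ and any $c$ in binary,* (OPT) *can be solved in* NC. *Deciding whether $\mu^*$ is an even integer is* P*–complete.*

$$(\text{MMA})\ \overset{\Theta(n/\log n)}{\Longleftarrow}\ (\text{OPT})\ \overset{1}{\longrightarrow}\ (\text{AUG})\ \overset{1}{\Longrightarrow}\ (\text{IRR–AUG})$$

Figure 1

In Figure 1, each arrow leads from an oracle to a problem solved with it. The label is the number of rounds of polynomially many calls, for coefficients with $\Theta(n)$ bits. The thin arrow is trivial. Parts (a), (b), and (c) are proved in Sections 2, 3, and 4, respectively.

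Both lower bounds arrange the feasible points in levels, each of which conceals the later ones. This plan goes back to Karp, Upfal, and Wigderson [KUW88] for independence oracles and to Nemirovski [Nem94] for convex minimization. For submodular minimization, Chakrabarty, Graur, Jiang, and Sidford [CGJS22] proved a bound of $\Omega(n/\log n)$ rounds. In those models the oracle evaluates a point that the algorithm proposes. Our oracle searches all of $\mathcal F$, and each point that we wish to conceal is the unique optimum for some $\pm1$ objective function. This is the main difficulty.

For NC and P–completeness we refer to Greenlaw, Hoover, and Ruzzo [GHR95].

## 2 A One–Round Algorithm for the Irreducible Augmentation Problem

In this section we round the objective function so that only polynomially many means remain to be tested. We then use the observation of [SWZ95, Proposition 3.2] that both parts of a reducible vector of maximum mean again have maximum mean. The last step, a search for the shortest initial segment of coordinates, resembles one used by Merino and Mütze [MM24] to traverse 0/1–polytopes. Rational objective functions are tacitly scaled to integers.

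**Theorem 2.1** *Let $q$ be a positive integer. One can find an irreducible $y\in\mathcal F$ of mean greater than $(1-1/q)\mu^*\geq0$, or recognize that $0$ is optimal, by one round of $O(qn^3\log(nC))$ calls of* (AUG). *Alternatively, $O(\log(qn)+\log\log C)$ successive calls suffice.*

**Proof.** Let $\mathrm{Test}(d,\nu,j)$ be the call of (AUG) with coefficients $d_i-\nu$ for $i\le j$, and with coefficients below $-\sum_{i\le j}|d_i-\nu|$ elsewhere. It *succeeds* if it returns a point. This happens exactly if some nonzero feasible $y\subseteq[j]$ has $dy/|y|>\nu$, and the returned point is of this kind.

**Algorithm 2.2**

1. Find the largest power of two $m\in[1/(2n),C]$ for which $\mathrm{Test}(c,m,n)$ succeeds. If there is none, report that $0$ is optimal.
2. Put $d:=\lfloor qc/m\rfloor$, rounding each coordinate.
3. Find the largest multiple $\nu\in[0,2q]$ of $1/n^2$ for which $\mathrm{Test}(d,\nu,n)$ succeeds.
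4. Find the least $j$ for which $\mathrm{Test}(d,\nu,j)$ succeeds, and output the returned point $y$.

If $0$ is not optimal, then $1/n\le\mu^*\le C$, and Step 1 gives $m<\mu^*\le2m$. The maximum mean $\tilde\mu$ with respect to $d$ satisfies
$$0<q\mu^*/m-1<\tilde\mu\le2q.$$
Hence $\nu<\tilde\mu\le\nu+1/n^2$. Distinct means with respect to $d$ differ by at least $1/n^2$, so every such mean above $\nu$ equals $\tilde\mu$. In particular,
$$cy/|y|\ge m\tilde\mu/q>\mu^*-m/q>(1-1/q)\mu^*.$$

Suppose that $y$ is the disjoint union of two nonzero feasible points. Then $\tilde\mu$ is a weighted average of their means with respect to $d$, so both means equal $\tilde\mu$. Both points are subsets of $[j]$. By the choice of $j$ they both contain $j$, a contradiction.

Steps 1, 3, and 4 are monotone searches among $O(\log(nC))$, $O(qn^2)$, and $n$ values. Binary search gives the second bound. For the first bound, make the tests for all $m$ and for all triples $(m,\nu,j)$ at once. □

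The objective functions can be formed, and the output selected, in NC. Thus (IRR–AUG) is in NC whenever (AUG) is.

Frank and Tardos [FT87] compute in strongly polynomial time an integral vector $\bar c$ with entries of $O(n^3)$ bits such that $cz$ and $\bar cz$ have the same sign for all $z\in\{0,\pm1\}^n$. Theorem 2.1, applied to $\bar c$ with $q=1$, gives the remaining claim of Theorem 1.1(a).

**Corollary 2.3** *The problem* (IRR–AUG) *can be solved in strongly oracle–polynomial time by $O(\log n)$ calls of* (AUG).

## 3 The Number of Rounds for the Maximum Mean Augmentation Problem

This section proves Theorem 1.1(b). We first describe a configuration in the plane with coordinates $(|y|,cy)$ that is hard for objective functions of the form $\alpha|y|+\beta\,cy$. We then construct a vector $c$ for which no other objective function is much more useful. Finally we choose $\mathcal F$ at random.

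### 3.1 A Hidden Slope

Let $k$ and $D$ be positive integers, and put $M=4Dn$. For digits $d_1,\dots,d_k\in[D]$ define
$$\mu_i=\sum_{j\le i}d_jM^{k-j}\qquad(0\le i\le k).$$
For $0\le i<h\le k$ and $1\le B\le n$ we have
$$0<(\mu_h-\mu_i)B\le \frac{Dn}{M-1}M^{k-i}<\tfrac12M^{k-i}.\tag{1}$$
The points of *level* $i\in[k]$ will have mean $\mu_i$. Their cardinalities will range over the integers $B$ with $|B-B_0|\le k-i$, for a suitable $B_0$.

We say that $(\alpha,\beta)\in\mathbb R^2$ *reveals* $\mu_i$ if $\beta>0$ and $|\alpha/\beta+\mu_i|<\frac12M^{k-i}$. In that case $\mu_i$ is the multiple of $M^{k-i}$ nearest to $-\alpha/\beta$, so the pair determines $d_1,\dots,d_i$.

**Lemma 3.1** *Let $1\le i<h\le k$ and $1\le B\le n$. If $(\alpha,\beta)$ does not reveal $\mu_i$, then*
$$(\alpha+\beta\mu_i)B'\ge(\alpha+\beta\mu_h)B\quad\text{for some }B'\in\{B-1,B+1\}.$$

**Proof.** Otherwise $\beta(\mu_h-\mu_i)B>|\alpha+\beta\mu_i|$. This forces $\beta>0$. Divide by $\beta$ and use (1). □

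### 3.2 A Local Limit Estimate

In Sections 3.2 and 3.3, $N$ is a sufficiently large multiple of 20, and $Q$ is a power of two with $8\le Q\le2^{\varepsilon N}$. The absolute constant $0<\varepsilon\le1/400$ is fixed in the proof of Lemma 3.3. All implied constants are absolute. We write $\|\omega\|$ for the distance from $\omega$ to $2\pi\mathbb Z$.

**Lemma 3.2** *There are integers $a_1,\dots,a_N\in[Q,2Q)$ such that, for every real $\xi$ with $1\le|\xi|\le\pi Q$, at least $N/4$ indices $j$ satisfy $\|\xi a_j/Q\|\ge1/32$.*

**Proof.** Fix $\xi\in[1,\pi Q]$ and put $t=\lceil Q/(8\xi)\rceil$. Then $t\le Q/8$ and $1/8\le\xi t/Q\le\pi$. Call an integer $m$ good if $\|\xi m/Q\|\ge1/16$. Every pair $\{m,m+t\}$ contains a good integer. The interval $[Q,2Q)$ contains at least $7Q/8$ such pairs, and hence at least $7Q/16$ good integers.

Choose the $a_j$ independently and uniformly. By Hoeffding's inequality, fewer than $N/4$ of them are good with probability at most $e^{-N/15}$. So some choice works for all $O(Q)$ multiples $\xi$ of $1/64$ in $[1,\pi Q]$. Changing $\xi$ by at most $1/64$ changes $\xi a_j/Q$ by at most $1/32$. Negative $\xi$ follow by symmetry. □

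We fix such a vector $a$. Scalar products with a vector indexed by $J\subseteq[N]$ are taken over $J$.

**Lemma 3.3** *There is an absolute integer constant $L\ge1$ with the following property. Let $J\subseteq[N]$, $v\in[-1,1]^J$, and $x\in[0,1]^J$, where at least $4N/5$ coordinates of $x$ lie in $[1/4,3/4]$. Let $u\in\{0,1\}^J$ have independent coordinates and expectation $x$. Then*

(i) $\Pr(au=V)\le1/Q$ *for every integer $V$;*

(ii) *if $ax$ is an integer, then* $\Pr\big(au=ax,\ |v(u-x)|\le L\big)\ge1/(N^2Q)$.

**Proof.** Put $\omega_j=\xi a_j/Q+\zeta v_j$, and define
$$\varphi(\xi,\zeta)=\mathbb E\exp\Big(\mathrm i\sum_{j\in J}\omega_j(u_j-x_j)\Big),\qquad \psi(\xi,\zeta)=\tfrac12\sum_{j\in J}x_j(1-x_j)\omega_j^2.$$
Let $0<b\le1/64$ be a constant to be chosen, and let $S$ be the rectangle $|\xi|\le2b$, $|\zeta|\le b$.

First suppose that $|\zeta|\le b$ and $2b\le|\xi|\le\pi Q$. Then at least $N/20$ indices $j\in J$ satisfy both $x_j\in[1/4,3/4]$ and $\|\omega_j\|\ge b$. For $|\xi|\le1$ this holds because $b\le|\omega_j|\le2+b$ for all $j$. For $|\xi|\ge1$ it follows from Lemma 3.2. Therefore
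$$|\varphi|^2=\prod_{j\in J}\big(1-2x_j(1-x_j)(1-\cos\omega_j)\big)\le\big(1-\tfrac38(1-\cos b)\big)^{N/20}.$$
Once $b$ is fixed, we choose $\varepsilon$ so small that $Q|\varphi|\le e^{-\Omega(N)}$ in this range. Fourier inversion now gives (i):
$$\Pr(au=V)\le\frac1{2\pi Q}\int_{-\pi Q}^{\pi Q}|\varphi(\xi,0)|\,d\xi\le\frac{4b+o(1)}{2\pi Q}\le\frac1Q.$$

On $S$ we have $|\omega_j|\le5b$. Since $\mathbb E|u_j-x_j|^3\le x_j(1-x_j)$, Taylor expansion of each factor gives $\varphi=\exp(-(1+O(b))\psi)$, with a complex error term. For small $b$ it follows that
$$|\varphi|\le e^{-\psi/2}\quad\text{and}\quad|\varphi-e^{-\psi}|\le O(b)\,e^{-\psi/2}\qquad\text{on }S.\tag{2}$$

Fix a smooth, even, nonnegative function $G_0$ supported in $[-\frac12,\frac12]$ such that $G_0*G_0\ge1$ on $[-\frac12,\frac12]$. Put $G(\zeta)=(G_0*G_0)(\zeta/b)$. The Fourier transform of $G$ is nonnegative. Hence
$$g(t):=\Big(1-\frac{t^2}{L^2}\Big)\int G(\zeta)e^{\mathrm i\zeta t}\,d\zeta=\int\Big(G+\frac{G''}{L^2}\Big)(\zeta)\,e^{\mathrm i\zeta t}\,d\zeta$$
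is nonpositive for $|t|\ge L$, and it is at most $\int G=O(1)$ everywhere. By Fourier inversion,
$$2\pi Q\ \mathbb E\big[\mathbf 1_{au=ax}\,g(v(u-x))\big]=\int_{-b}^{b}\int_{-\pi Q}^{\pi Q}\Big(G+\frac{G''}{L^2}\Big)(\zeta)\,\varphi(\xi,\zeta)\,d\xi\,d\zeta.\tag{3}$$

Let $I=\int_Se^{-\psi/2}$. As $\psi$ is a nonnegative quadratic form,
$$\int_SGe^{-\psi}\ge\int_{S/2}e^{-\psi}=\frac14\int_Se^{-\psi/4}\ge\frac I4.$$
By (2), the contribution of $S$ to (3) differs from $\int_SGe^{-\psi}$ by at most $O(b+(bL)^{-2})\,I$. Choose $b$ small, and then $L$ large, so that this is at most $I/8$. The rest of the domain contributes $e^{-\Omega(N)}$. Finally, $\psi\le N(2|\xi|+|\zeta|)^2$ implies $I=\Omega(1/N)$. Thus (3) is $\Omega(1/N)$, and (ii) follows. □

### 3.3 Comparing the Solutions of Two Knapsack Equations

We now show that every linear function, after subtraction of a multiple of $a$, has comparable upper tails on the solution sets of $au=V$ and $au=V'$ when $V$ and $V'$ are close. For a given $v$ put
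$$Z_J(V,\theta)=\#\{u\in\{0,1\}^J:\ au=V,\ vu\ge\theta\}.$$
The first step allows a loss in the threshold. It uses the maximum entropy method of Barvinok and Hartigan [BH10].

**Lemma 3.4** *Let $|J|\ge9N/10$, and let $|v_j|\le\sigma$ for $j\in J$. For integers $V,V'$ with $|V-V'|\le3Q$ and all real $\theta$,*
$$Z_J(V,\theta)\le N^6\,Z_J\big(V',\theta-(2L+3)\sigma\big)+2^{|J|-N/100}.$$

**Proof.** By scaling we may take $\sigma=1$; the case $\sigma=0$ follows by letting $\sigma$ decrease to zero. Assume that $Z:=Z_J(V,\theta)>2^{|J|-N/100}$. Then some point counted by $Z$ has at least four zeros and four ones, so
$$Q\le V'\le\sum_{j\in J}a_j-Q.\tag{4}$$
Move that point towards $0$ or towards the all–ones vector until its $a$–value is $V'$. The move has $L_1$–length at most 3, so the resulting $v$–value is at least $\theta-3$. Put $\theta'=\theta-L-3$. Mixing in a little of the constant vector of $a$–value $V'$, we see that the polytope
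$$\{x\in[0,1]^J:\ ax=V',\ vx\ge\theta'\}$$
meets the open cube.

Let $x$ maximize $H=-\sum_j\big(x_j\ln x_j+(1-x_j)\ln(1-x_j)\big)$ on this polytope. The entropy has infinite inward slope at the boundary of the cube, so $x$ lies in the open cube. Hence there are Lagrange multipliers $\lambda\in\mathbb R$ and $\tau\ge0$ with
$$\ln\frac{x_j}{1-x_j}=\lambda a_j+\tau v_j,\qquad\tau(vx-\theta')=0.$$
The product distribution with expectation $x$ gives a point $u$ the probability
$$P(u)=\exp\big(-H+\lambda(au-V')+\tau v(u-x)\big).$$
By (4), some $x_j$ and some $1-x_{j'}$ are at least $1/(2N)$. This implies $|\lambda|Q\le\tau+\ln(2N)$. So every $u$ counted by $Z$ satisfies
$$P(u)\ge\exp\big(-H-3|\lambda|Q+\tau(L+3)\big)\ge(2N)^{-3}e^{\tau L-H}.\tag{5}$$

In particular $e^H\ge Z/(2N)^3$. Measured in bits, the entropy thus falls short of $|J|$ by at most $N/100+O(\log N)$. Each $x_j$ outside $[1/4,3/4]$ costs more than $1/6$ bit. So there are at most $N/10$ such coordinates, and Lemma 3.3 applies.

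Part (i) and (5) give $Ze^{\tau L-H}\le(2N)^3/Q$. Every point in the event of part (ii) has $vu\ge\theta'-L$ and $P(u)\le e^{\tau L-H}$. Hence $Z_J(V',\theta'-L)\,e^{\tau L-H}\ge1/(N^2Q)$. Together these inequalities yield $Z\le8N^5Z_J(V',\theta'-L)$. □

The loss in the threshold can be recovered by changing a constant number of coordinates outside $J$.

**Lemma 3.5** *For every $w\in\mathbb R^N$ there is a real $\beta$, equal to zero if $w=0$, such that for $v=w-\beta a$, all integers $V,V'$ with $|V-V'|\le Q$, and all $\theta$,*
$$Z_{[N]}(V,\theta)\le N^{O(1)}Z_{[N]}(V',\theta)+2^{1+0.99N}.$$

**Proof.** Sort the indices by $w_j/a_j$. Let $J^-$ consist of the lowest $N/20$, let $J^+$ consist of the highest $N/20$, and let $J$ be the rest. Let $[\beta-\delta,\beta+\delta]$ be the smallest interval that contains the ratios from $J$, and put $\sigma=2Q\delta$. Then $|v_j|\le\sigma$ on $J$, while $v_j\ge\sigma/2$ on $J^+$ and $v_j\le-\sigma/2$ on $J^-$.

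Put $t=4L+6$. Call $z\in\{0,1\}^{J^+\cup J^-}$ *regular* if it has at least $t$ zeros in $J^+$ and at least $t$ ones in $J^-$. From a regular $z$ we obtain $z'$ by $t$ successive changes. If the current $a$–value is at most $az$, we turn a zero in $J^+$ into a one. Otherwise we turn a one in $J^-$ into a zero. Then
$$|az'-az|\le2Q,\qquad vz'\ge vz+(2L+3)\sigma.$$
Lemma 3.4 therefore gives
$$Z_J(V-az,\theta-vz)\le N^6Z_J(V'-az',\theta-vz')+2^{|J|-N/100}.$$
Sum this over all regular $z$, noting that each $z'$ has at most $N^t$ preimages. The points of $\{0,1\}^N$ whose restriction is not regular number at most $2N^t2^{0.95N}\le2^{0.99N}$. □

Let $f(V)$ be the number of solutions $u\in\{0,1\}^N$ of $au=V$, and let $V_0$ maximize $f$. Then $f(V_0)\ge2^N/(2QN)$. Since $Q\le2^{N/400}$, Lemma 3.5 with $w=0$ and $\theta=0$ shows that
$$N^{-O(1)}f(V_0)\le f(V_0+V)\le f(V_0)\qquad(0\le V\le Q).\tag{6}$$

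Put $B_0=3N/2+1$. For integers $B,V$ with $|B-B_0|\le N/10$ and $0\le V\le Q$, define the random point
$$Y(B,V)=(1,\ U_V,\ \mathbf 1-U_V,\ W_B)\in\{0,1\}^{3N+1}.$$
Here $U_V$ is a uniformly random solution of $au=V_0+V$, and $W_B$ is an independent, uniformly random subset of $[N]$ of cardinality $B-N-1$. For the objective function
$$c=(-V_0,\ a,\ 0,\ 0)\tag{7}$$
we have $|Y(B,V)|=B$ and $cY(B,V)=V$.

**Proposition 3.6** *There is an integer $K=N^{O(1)}$ with the following property. For every $w\in\mathbb R^{3N+1}$ there is a pair $(\alpha,\beta)$ such that, for all $\theta$,*
$$\Pr\big(wY(B,V)>\theta\big)\le K\Pr\big(wY(B',V')>\theta\big)+2^{-N/300}$$
*whenever both points are defined, $|B-B'|=1$, and $\alpha B'+\beta V'\ge\alpha B+\beta V$.*

**Proof.** Write $w=(w^0,w^1,w^2,w^3)$ according to the four blocks. Lemma 3.5, applied to $w^1-w^2$, yields $\beta$ and $v$. Since all sets are finite, the lemma also holds with strict thresholds. With (6) we obtain, for all $\theta$,
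$$\Pr(vU_V>\theta)\le N^{O(1)}\Pr(vU_{V'}>\theta)+2^{-N/200}.$$

Let $\alpha$ be a median of $w^3$, and put $\tilde v=w^3-\alpha\mathbf 1$. Split $[N]$ into an upper half on which $\tilde v\ge0$ and a lower half on which $\tilde v\le0$. If $B'=B+1$, add to $W_B$ the first missing element of the upper half. If $B'=B-1$, delete its first element in the lower half. This map does not decrease the $\tilde v$–value, it is at most $N$ to one, and it is undefined for at most $2^{N/2}$ sets. The two binomial coefficients involved exceed $2^{0.9N}$ and differ by a factor of at most two. Thus, for all $\theta$,
$$\Pr(\tilde vW_B>\theta)\le2N\Pr(\tilde vW_{B'}>\theta)+2^{-0.4N}.$$

Up to an additive constant that does not depend on $B$ or $V$,
$$wY(B,V)=\alpha B+\beta V+vU_V+\tilde vW_B.$$
Apply the two comparisons in turn, each time conditioning on the other, independent, summand. □

### 3.4 Counting the Rounds

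**Proof of Theorem 1.1(b).** We begin with the upper bound. A call with objective function $c-\mu\mathbf 1$ tells whether $\mu^*>\mu$, and in that case it returns a point of mean above $\mu$. It suffices to find the largest such $\mu$ among the multiples of $1/n^2$ in $[0,C]$. It also suffices to search among $0$ and the positive means of all points of $\{0,1\}^n$, which are at most $2^n$ known numbers. A $(p+1)$–ary search in the shorter list has the required number of rounds, because $p\ge n$.

For the lower bound, at least one round is clearly needed. Put
$$k=\lfloor\gamma\min\{n,\log C\}/\log p\rfloor$$
for a small absolute constant $\gamma>0$. We show that $k-1$ rounds do not suffice. We may assume $k\ge1$, so that $n\ge1/\gamma$ and $C\ge n^{1/\gamma}$.

Let $N=20\lfloor(n-1)/60\rfloor$, and pad all vectors of length $3N+1$ with zeros. Let $Q$ be the largest power of two not exceeding $\min\{C/n,2^{\varepsilon N}\}$. Then $\log Q=\Omega(\min\{n,\log C\})$, and the entries of (7) have absolute value at most $C$. Put $D=p^3$ and $T=Kp^4$. Both $M=4Dn$ and $T$ are $p^{O(1)}$. So for small $\gamma$,
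$$k\le N/10,\qquad M^k\le Q,\qquad nT^k2^{-N/300}\le p^{-3}.$$

*The instance.* Choose $d_1,\dots,d_k\in[D]$ independently and uniformly. Level $i$ consists of $T^{k-i}$ independent samples of $Y(B,\mu_iB)$ for each $B$ with $|B-B_0|\le k-i$. These points are defined, by (1). Let $\mathcal F_i$ consist of $0$ and the levels $1,\dots,i$, and put $\mathcal F=\mathcal F_k$. For the objective function (7) we have $\mu^*=\mu_k$. The oracle breaks ties in favor of the lowest level, with $0$ at level zero, and then lexicographically.

*One call.* Condition on the digits and samples of the levels below $i$, and fix an objective function $w$. We claim that
$$\Pr\Big(\max_{y\in\mathcal F}wy>\max_{y\in\mathcal F_i}wy\Big)\le3p^{-3}.\tag{8}$$
Let $(\alpha,\beta)$ be the pair from Proposition 3.6. It reveals $\mu_i$ for at most one value of $d_i$, hence with probability at most $p^{-3}$. Now condition on all digits, and suppose that $\mu_i$ is not revealed.

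Consider one sample $y$ of $Y(B,\mu_hB)$ with $h>i$. Take $B'$ from Lemma 3.1, and let $\theta$ be the largest $w$–value of the $T^{k-i}$ samples of $Y(B',\mu_iB')$ in level $i$. By symmetry, a further independent sample of $Y(B',\mu_iB')$ would exceed $\theta$ with probability at most $T^{-(k-i)}$. As $y$ is independent of $\theta$, Proposition 3.6 gives
$$\Pr(wy>\theta)\le KT^{-(k-i)}+2^{-N/300}.$$
The levels above $i$ contain at most $4kT^{k-i-1}\le nT^{k-i-1}$ samples. The sum of their probabilities is at most $nK/T+nT^k2^{-N/300}\le2p^{-3}$. This proves (8).

*All calls.* Take an algorithm with $k-1$ rounds, and fix its random choices. Consider the modified run in which the calls of round $i$ are answered by optimizing over $\mathcal F_i$. In this run the calls of round $i$ depend only on the levels below $i$. By (8), it coincides with the true run except with probability at most $3kp\cdot p^{-3}\le3/p$.

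The output of the modified run is independent of $d_k$, whereas the mean of a correct output determines $d_k$. So the true run is correct with probability at most $3/p+1/D<2/3$. This bound survives averaging over the random choices of the algorithm. Hence the success probability is below $2/3$ on some instance. □

## 4 A P–Complete Maximum Mean Augmentation Problem

We now remove the oracle. The digits $d_i$ will record the gate values of a circuit, and the random levels will be replaced by explicit ones. We arrange that an objective function can prefer a later level to level $i$ only if the first $i$ gate values can be read off from it in NC.

Let $\Gamma$ be a circuit with gates $1,\dots,k$, each a constant or the NAND of two earlier gates. Let $t_1,\dots,t_k$ be their values. Deciding whether $t_k=1$ is P–complete under logarithmic space reductions [Lad75, GHR95]. By padding we may assume that $k$ is large. In NC one can check whether a given word is a prefix of $t_1\cdots t_k$, and extend a correct prefix by one letter.

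We also use that sorting and integer arithmetic, including division, are in NC. So is finding a nonzero solution of a homogeneous linear system over a prime field of polynomial size [BGH82, Mul87].

### 4.1 Encoding the Gate Values

We use a Reed–Solomon code concatenated with a Hadamard code. Put $\delta=1/(32k)$, let $q$ be the least prime above $4k\delta^{-4}$, and put $b=\lceil\log q\rceil$. For $v\in\mathbb F_q$ and $z\in\{0,1\}^b$, let $\langle v,z\rangle$ be the scalar product modulo 2 of $z$ with the binary expansion of $v$. Put
$$E=\mathbb F_q\times\{0,1\}^b\times\{0,1\},\qquad\Lambda=q2^b=|E|/2,\qquad\Delta=\lfloor\Lambda/(16k)\rfloor.$$
Then $\Delta\ge\delta\Lambda\ge4k^3$. A polynomial $f\in\mathbb F_q[X]$ of degree less than $k$ defines the $\Lambda$–element set
$$A(f)=\{(x,z,e)\in E:\ e=\langle f(x),z\rangle\}.$$
We say that $S\subseteq E$ *detects* $f$ if $\big||S\cap A(f)|-|S|/2\big|>\Delta$.

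The next lemma is the list decoding method of Sudan [Sud97], used for a concatenated code as in [GS00]. We include a proof to make the parallel implementation explicit.

**Lemma 4.1** *Given $S$, one can compute in* NC *a list that contains all polynomials detected by $S$.*

**Proof.** Put
$$\chi_x(v)=2^{-b}\sum_z\big(\mathbf 1_S(x,z,0)-\mathbf 1_S(x,z,1)\big)(-1)^{\langle v,z\rangle}.$$
By Parseval's identity, $\sum_v\chi_x(v)^2\le1$. So the set $\Pi$ of pairs $(x,v)$ with $|\chi_x(v)|\ge\delta$ has at most $q\delta^{-2}$ elements. Moreover,
$$|S\cap A(f)|-|S|/2=2^{b-1}\sum_x\chi_x(f(x)).$$
If $f$ is detected, then $\sum_x|\chi_x(f(x))|>2\delta q$. Hence $(x,f(x))\in\Pi$ for more than $\delta q$ values of $x$.

Compute a nonzero polynomial $P(X,Y)$ that vanishes on $\Pi$ and has degrees at most $\delta q/2$ in $X$ and $2\delta^{-3}$ in $Y$. It exists because there are more coefficients than equations. For a detected $f$, the polynomial $P(X,f(X))$ has degree less than $\delta q$, and so it is zero.

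Thus $Y-f$ divides $P$, with some multiplicity $m\le2\delta^{-3}<q$. The polynomial $(\partial_Y^mP)(X,f(X))$ is then nonzero and of degree less than $q$, so it is nonzero at some $x\in\mathbb F_q$. Consequently $f$ is the unique root of $\partial_Y^{m-1}P$ in $\mathbb F_q[[X-x]]$ with constant term $f(x)$. Newton iteration finds its $k$ coefficients in $O(\log k)$ steps of truncated power series arithmetic. Try all triples $(m,x,f(x))$ in parallel. □

For $i\in[k]$ put
$$f_i=\sum_{j\le i}t_jX^{j-1},\qquad A_i=A(f_i),\qquad\rho_i=(4(k-i)+1)\Delta.$$
For an integer $r$ with $|r|\le\Delta$ let
$$\mathcal B_i(r)=\{y\subseteq E:\ |y|=\Lambda+r,\ |y\setminus A_i|\le\rho_i\}.$$
This is the set of bases of a truncated partition matroid, with rank function
$$\mathrm{rk}_{i,r}(S)=\min\{|S|,\ \Lambda+r,\ |S\cap A_i|+\rho_i\}.$$

Given weights on $E$, sort them as $w_1\ge\dots\ge w_{2\Lambda}$, and let $S_m$ consist of the first $m$ elements. The greedy basis contains the $m$–th element exactly if the rank increases from $S_{m-1}$ to $S_m$. So it can be found in NC if $A_i$ is known. Its weight is
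$$\mathrm{opt}_i(r)=\sum_{m<2\Lambda}(w_m-w_{m+1})\,\mathrm{rk}_{i,r}(S_m)+w_{2\Lambda}(\Lambda+r).\tag{9}$$

**Lemma 4.2** *Let $i<h$, and suppose that no $S_m$ detects $f_i$ or $f_h$. Then, for $|r|,|r'|\le\Delta$,*
$$\mathrm{opt}_i(r')-\mathrm{opt}_h(r)\ge w_{\Lambda/2}\,(r'-r).$$

**Proof.** For $S=S_m$, the hypothesis and $\rho_i\ge\rho_h+4\Delta$ give
$$|S\cap A_i|+\rho_i\ge|S\cap A_h|+\rho_h+2\Delta.$$
If $m<\Lambda/2$, the term $\Lambda+r'$ can be omitted from $\mathrm{rk}_{i,r'}(S)$. Hence $\mathrm{rk}_{i,r'}(S)\ge\mathrm{rk}_{h,r}(S)$.

If $m\ge\Lambda/2$, then $|S\cap A_i|+\rho_i\le m/2+4k\Delta\le m$, so the term $|S|$ can be omitted. Since $r'-r\le2\Delta$,
$$\mathrm{rk}_{i,r'}(S)-r'=\min\{\Lambda,\ |S\cap A_i|+\rho_i-r'\}\ge\mathrm{rk}_{h,r}(S)-r.$$
Insert these inequalities in (9). The sum telescopes to the claimed bound. □

### 4.2 Optimizing in Parallel

Put $s=k^2$. We use one special coordinate and $s+1$ copies of $E$, called blocks $0,\dots,s$. Thus $n=1+2\Lambda(s+1)$ is polynomial in $k$. In Section 3.1 take
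$$D=2,\qquad d_i=1+t_i,\qquad B_0=1+(s+1)\Lambda.$$
For large $k$ we have $M^k=(8n)^k\le2^s$.

For $|B-B_0|\le k-i$ define $r(i,B)=(r_0,\dots,r_s)$ by
$$r_1,\dots,r_s\in\{0,1\},\qquad\sum_{j=1}^s2^{j-1}r_j=\mu_iB,\qquad\sum_{j=0}^sr_j=B-B_0.\tag{10}$$
Let $e_0,\dots,e_s$ be the unit vectors. The vectors $u^j=2e_j-e_{j+1}-e_0$, for $1\le j<s$, leave both sums in (10) unchanged. Put
$$\mathcal R_i=\{r(i,B)+mu^j:\ |B-B_0|\le k-i,\ \ 1\le j<s,\ \ m\in\mathbb Z,\ |m|\le s(k-i)\}.$$
This set has polynomial size, and the entries of its members have absolute value at most $4k^3\le\Delta$.

Level $i$ consists of all points $(1,y^0,\dots,y^s)$ such that, for some $r\in\mathcal R_i$, we have $y^j\in\mathcal B_i(r_j)$ for all $j$. It depends on the gate values only through $t_1,\dots,t_i$. The set $\mathcal F_\Gamma$ consists of $0$ and the levels $1,\dots,k$.

**Theorem 4.3** *Given $\Gamma$ and any $w\in\mathbb Z^n$ in binary, one can maximize $wy$ over $\mathcal F_\Gamma$ in* NC.

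**Proof.** Let $g_j$ be the $(\Lambda/2)$–th largest weight in block $j$. Put $\alpha=g_0$ and $\beta=(g_s-g_0)/2^{s-1}$.

**Algorithm 4.4**

1. Apply Lemma 4.1 to the sets $S_m$ of every block. Record all prefixes of the length $k$ coefficient sequences of the listed polynomials.
2. If $\beta>0$, do the following for each $i\in[k]$. Round $-\alpha/(\beta M^{k-i})$ to the nearest integer. If the result is positive and has $i$ digits in base $M$, subtract one from each digit and record the word obtained.
3. Find the longest recorded word that is a prefix of $t_1\cdots t_k$, allowing the empty word. Unless it has length $k$, extend it by one letter. Let $i$ be the resulting length.
4. Compute the greedy bases for all levels $i'\le i$ and all $r\in\mathcal R_{i'}$. Output the best of the resulting points and $0$.

Every step is in NC, and the output is optimal if $i=k$. Suppose that $i<k$. Then no correct prefix of length at least $i$ was recorded. So $(\alpha,\beta)$ does not reveal $\mu_i$, and no set $S_m$ detects any of $f_i,\dots,f_k$. We show that every point $y$ of a level $h>i$ is matched or beaten by a point of level $i$.

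Put $\eta=\max_j|gu^j|$, and put $\kappa_j=g_j-\alpha-2^{j-1}\beta$ for $j\in[s]$. Then $\kappa_s=0$ and $2\kappa_j-\kappa_{j+1}=gu^j$. Downward induction gives $|\kappa_j|\le\eta$. For every vector $r$,
$$gr=\alpha\sum_{j=0}^sr_j+\beta\sum_{j=1}^s2^{j-1}r_j+\sum_{j=1}^s\kappa_jr_j.$$

Let $y$ belong to $r=r(h,B)+mu^j\in\mathcal R_h$, and take $B'$ from Lemma 3.1. By (10),
$$g\,r(i,B')-g\,r(h,B)\ge(\alpha+\beta\mu_i)B'-(\alpha+\beta\mu_h)B-s\eta\ge-s\eta.$$
Choose $r'=r(i,B')+m'u^{j'}\in\mathcal R_i$ with $m'gu^{j'}=s(k-i)\eta$. Since $mgu^j\le s(k-i-1)\eta$, we obtain $gr'\ge gr$. Now sum Lemma 4.2 over the blocks. The best point of level $i$ that belongs to $r'$ has weight at least $wy+g(r'-r)\ge wy$. □

It remains to specify the hard objective function. Let $c$ be $0$ on block $0$, $2^{j-1}$ on block $j\ge1$, and $-\Lambda(2^s-1)$ on the special coordinate. This vector can be written down in logarithmic space.

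By (10), every point $y$ of level $i$ has $cy=\mu_i|y|$. Hence $\mu^*=\mu_k\equiv1+t_k\pmod M$. As $M$ is even, $\mu^*$ is even exactly if $t_k=1$. So the decision problem in Theorem 1.1(c) is P–hard. It belongs to P by Theorem 4.3 and binary search. This proves Theorem 1.1(c).

If P = NC, the same binary search puts (MMA) in NC for every family with (OPT) in NC. We therefore obtain the following.

**Corollary 4.5** *The implication "if* (OPT) *is in* NC*, then so is* (MMA)*" holds for all families of 0/1–sets, with objective functions in binary, if and only if* P = NC.

## 5 Concluding Remarks

We have shown that irreducible augmentation and maximum mean augmentation, although equivalent in strongly polynomial time, are far apart in the number of rounds of optimization they require. The hardness of (MMA) comes from asking for the exact optimum with large coefficients. By Theorem 2.1, a single round yields an irreducible vector whose mean has inverse polynomial relative error.

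Both lower bounds apply to computing the number $\mu^*$ alone. When $x^{\rm old}$ is not optimal, this number is the least $L_\infty$–perturbation of $c$ that makes it optimal, so they also hold for this inverse optimization problem. There is no conflict with parametric search, because Step 2 of Algorithm 4.4 extracts the digits of a quotient. Corollary 4.5 shows that, unless P = NC, parallel parametric search needs some restriction on the algorithm that it simulates.

Three questions remain open. When $\log C$ is much larger than $n$, our upper bound in Theorem 1.1(b) uses exponential computation, and we do not know whether polynomial time suffices. We do not know whether the $O(\log n)$ calls of Corollary 2.3 are necessary. Finally, the sets $\mathcal F_\Gamma$ were built for the purpose, and it would be interesting to find a classical combinatorial problem with the same behavior.

## References

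[BGH82] A. Borodin, J. von zur Gathen, and J. Hopcroft: Fast parallel matrix and GCD computations, *Information and Control* 52 (1982), 241–256.

[BH10] A. Barvinok and J. A. Hartigan: Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes, *Advances in Applied Mathematics* 45 (2010), 252–289.

[CGJS22] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford: Improved lower bounds for submodular function minimization, *Proc. 63rd FOCS*, 2022.

[DP26] A. Deza and S. Pokutta: Tighter bounds for maximum-ratio augmentation, arXiv:2612.18537, 2026.

[FT87] A. Frank and É. Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* 7 (1987), 49–65.

[GHR95] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo: *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[GS00] V. Guruswami and M. Sudan: List decoding algorithms for certain concatenated codes, *Proc. 32nd STOC*, 2000, 181–190.

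[KUW88] R. M. Karp, E. Upfal, and A. Wigderson: The complexity of parallel search, *Journal of Computer and System Sciences* 36 (1988), 225–253.

[Lad75] R. E. Ladner: The circuit value problem is log space complete for P, *SIGACT News* 7 (1975), 18–20.

[Meg83] N. Megiddo: Applying parallel computation algorithms in the design of serial algorithms, *Journal of the ACM* 30 (1983), 852–865.

[MM24] A. Merino and T. Mütze: Traversing combinatorial 0/1-polytopes via optimization, *SIAM Journal on Computing* 53 (2024); arXiv:2304.08567.

[Mul87] K. Mulmuley: A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, *Combinatorica* 7 (1987), 101–104.

[Nem94] A. Nemirovski: On parallel complexity of nonsmooth convex optimization, *Journal of Complexity* 10 (1994), 451–463.

[Rad98] T. Radzik: Fractional combinatorial optimization, in: *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998, 429–478.

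[Sch09] A. S. Schulz: On the relative complexity of 15 problems related to 0/1-integer programming, in: *Research Trends in Combinatorial Optimization*, Springer, 2009, 399–428.

[Sud97] M. Sudan: Decoding of Reed Solomon codes beyond the error-correction bound, *Journal of Complexity* 13 (1997), 180–193.

[SWZ95] A. S. Schulz, R. Weismantel, and G. M. Ziegler: 0/1-integer programming: Optimization and augmentation are equivalent, *Algorithms – ESA '95*, LNCS 979, Springer, 1995, 473–483.
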